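# Temporally Local Maximum Likelihood: A Necessary and Sufficient Condition for Strong Consistency

Claude

*Autonomous unpublished manuscript*

A rolling estimator is recomputed at every date along a single trajectory, so that its long run behaviour is a question of almost sure convergence. For the Temporally Local Maximum Likelihood (TLML) estimator of a stationary stochastic parameter, Gourieroux and Jasiak gave a sufficient condition for convergence in probability under geometric mixing. This paper gives a necessary and sufficient condition for almost sure convergence throughout a class of models with given mixing rate and given moments. The mixing rate ranges from polynomial to geometric, the moments range from order $1+\delta$ to beyond exponential, and the weights may depend on the sample size. For hyperbolic weights and geometric mixing, the exact requirement is a moment of type $L^p(\log\log L)^{p-1}$. We also find the exact condition on the weights for asymptotic normality, without any mixing assumption, and apply the results to the SIS epidemiological model.

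**Keywords:** Local Maximum Likelihood, Rolling Estimator, Strong Consistency, Strong Mixing, Cesàro Means, SIS Model.

## 1 Introduction

Rolling and discounted likelihoods are standard tools for time series whose parameters may change. Gourieroux, Jasiak (2021), henceforth GJ, study them under the name of TLML estimators. They assume that observations and parameters are jointly stationary and geometrically mixing, and that the log-likelihood has second moments. Their main results state that sufficiently dispersed weights make the estimator converge in probability to a pseudo-true value (Proposition 1, Corollary 1), and that it is then asymptotically normal (Proposition 3).

Convergence in probability does not prevent the path of estimates from leaving a neighbourhood of its limit infinitely often. Such excursions look like structural changes. The purpose of this paper is to determine exactly when they can be ruled out. The answer balances the length of the clusters of large values permitted by the mixing rate against the effect of one cluster on the weighted criterion.

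The closest earlier results concern Cesàro means of order $1/p$, whose weights behave like $h^{-c}$ with $p=1/(1-c)$. For i.i.d. variables they converge almost surely if and only if the $p$-th moment exists [Lorentz (1955), Chow, Lai (1973), Déniel, Derriennic (1988)]. For ergodic sequences this moment is not enough [Déniel (1989)], whereas membership of the Lorentz space $L^{p,1}$ is [Broise, Déniel, Derriennic (1989)]. Weighted strong laws are also available under stronger notions of mixing [see e.g. Bingham (1986), Kiesel (1997) for $\varphi$-mixing and Chen, Sung (2018) for $\rho^*$-mixing]. Under strong mixing or absolute regularity, the sharp results known to us concern unweighted sums [Berbee (1987), Rio (1995)]. Recent work on weighted M-estimators provides finite sample risk bounds [Brock, Nagler (2026)], or pathwise results for weights attached to dates rather than lags [Moldavskaya (2026)].

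Our criterion treats the weights, the moments and the mixing rate together, and appears to be new even for weighted averages. For weights $h^{-c}$ it gives the threshold $L^p(\log L)^{p-1}$ under every polynomial mixing rate, and $L^p(\log\log L)^{p-1}$ under geometric mixing. Neither space is contained in $L^{p,1}$, and both are strictly smaller than $L^p$. We also show that asymptotic normality requires more of the weights than consistency does, and that it does not require mixing.

Section 2 sets out the model, the estimator and the weights. Section 3 contains the asymptotic results, and Section 4 applies them to the SIS model. Section 5 closes with the limits of the analysis. Sufficiency is proved in Appendix 1, necessity in Appendix 2, and the distributional results in Appendix 3.

## 2 The Model and the Weighted Estimator

### 2.1 The model

Given its own past and the whole parameter path, the observation $y_t$ has density $l(y_t|y_{t-1};\theta_t)$. The dynamics of $(\theta_t)$ are left unspecified. Let $\Theta\subset\mathbb R^d$ be compact, and define

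$$g_t(\theta)=\log l(y_t|y_{t-1};\theta),\qquad D_t=\sup_{\theta,\theta'\in\Theta}|g_t(\theta)-g_t(\theta')|.$$

### 2.2 The estimator

Let $w_T(h)$, $0\le h<T$, be nonnegative deterministic weights, not all zero. Put $W_T=\sum_h w_T(h)$, $W_T^{(2)}=\sum_h w_T(h)^2$ and $v_T(h)=w_T(h)/W_T$, with $v_T(h)=0$ for $h\ge T$. A TLML estimator is any measurable solution

$$\hat\theta_T\in\arg\max_{\theta\in\Theta}\sum_{h=0}^{T-1}v_T(h)\,g_{T-h}(\theta).\tag{2.1}$$

The convergence proofs do not use the fact that $l$ is the true density. They therefore cover pseudo-likelihoods too.

### 2.3 The weights

Let $v_T^*(0)\ge v_T^*(1)\ge\cdots$ be the normalized weights in decreasing order, and let $V_T(m)=\sum_{h<m}v_T^*(h)$. We call the weights *regular* if $w_T(h)$ is nonincreasing in $h$ and, for some constant $C_0$,

$$V_T(m)\le C_0V_S(m)\quad\text{for all } m \text{ and all } S\le T\le2S.\tag{2.2}$$

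Every fixed nonincreasing sequence $w(h)$ is regular, with $C_0=1$. This includes the four schemes listed in GJ, Section 2.3.

**Example 1: Rolling window.** Let $w_T(h)=1$ for $h<H_T$ and $0$ otherwise, where $H_T\le T$ is nondecreasing. Then $V_T(m)=\min(1,m/H_T)$.

**Example 2: Geometric weights.** Let $w_T(h)=\rho_T^h$, where $\rho_T\in(0,1)$ is nondecreasing. Then $V_T(m)\asymp\min(1,m/H_T)$, with $H_T=\min(T,\lceil1/(1-\rho_T)\rceil)$.

**Example 3: Hyperbolic weights.** Let $w(h)=(h+1)^{-c}$, $0<c\le1$. Then $W_T\asymp T^{1-c}$ for $c<1$, and $W_T\asymp\log T$ for $c=1$.

All three are regular. The symbol $\asymp$ means that the ratio is bounded away from zero and infinity.

## 3 Asymptotic Properties Under Stationarity

**Assumption A.1: Stationarity and identification.** The process $(y_t,\theta_t)$ is strictly stationary and ergodic. The function $g_t$ is finite and continuous on $\Theta$, and $ED_0<\infty$. There is $\theta^*\in\Theta$ such that $E[g_0(\theta)-g_0(\theta^*)]<0$ for all $\theta\ne\theta^*$.

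A *rate* is a sequence $a(k)=e^{-\psi(k)}$, $k\ge1$, with $\psi>0$, such that $\psi(k)/k$ and $k^\gamma a(k)$ are nonincreasing for some $\gamma>0$. The leading cases are the polynomial rates $a(k)=(ek)^{-\gamma}$, $\gamma>0$, and the exponential rates $a(k)=\exp(-\kappa k^\nu)$, $\kappa>0$, $0<\nu\le1$. Geometric mixing corresponds to $\nu=1$.

**Assumption A.2: Mixing at rate $a$.** We have $\alpha(k)=O(a(k))$, where $\alpha(k)$ is the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\sigma(y_t,\theta_t;t\le0)$ and $F'\in\sigma(y_t,\theta_t;t\ge k)$.

A *moment function* is a convex, strictly increasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ such that, for some $\delta>0$, some integer $K$ and all large $x$,

$$\Phi(x)\ge x^{1+\delta},\qquad\Phi(4x)\le\Phi(x)^K.\tag{3.1}$$

This covers the powers $x^p$, $p>1$, with or without logarithmic factors, and the functions that grow like $\exp(x^\beta)$ for any $\beta>0$.

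**Assumption A.3: Moments of type $\Phi$.** We have $E\Phi(\lambda D_0)<\infty$ for every $\lambda>0$.

We denote by $\mathcal M(a,\Phi)$ the class of all models satisfying A.1–A.3.

### 3.1 Strong consistency

By the ergodic theorem, $\sum_{t\le T}\Phi(D_t)$ is of order $T$. The largest effect that $L$ observations can have on the criterion under this constraint is measured by

$$G_T(L)=\max\Big\{\sum_{h<L}v_T^*(h)x_h:\ x_h\ge0,\ \sum_{h<L}\Phi(x_h)\le T\Big\}.\tag{3.2}$$

**Proposition 1:** Let $a$ be a rate, $\Phi$ a moment function, and let the weights be regular. Then $\hat\theta_T\to\theta^*$ almost surely in every model of $\mathcal M(a,\Phi)$ if and only if there are positive integers $L_T$ such that

$$\sum_{T\ge1}\frac{a(L_T)}{L_T}<\infty\qquad\text{and}\qquad\sup_TG_T(L_T)<\infty.\tag{3.3}$$

If there is no such sequence, almost sure convergence already fails in a logit model of this class with a Markov regressor and an i.i.d. scalar parameter $\theta_t$.

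**Proof:** See Appendices 1 and 2.

The mixing rate allows clusters of length $L$ to occur with frequency about $a(L)/L$. The series in (3.3) says that clusters longer than $L_T$ eventually stop occurring. The bound on $G_T$ says that the shorter ones are harmless.

Under exponential rates, which include the setting of GJ, the series can be eliminated and sufficiency extends to all weights.

**Proposition 2:** Let $a(k)=\exp(-\kappa k^\nu)$, $0<\nu\le1$, and $\ell_T=\lceil(\log T)^{1/\nu}\rceil$. For arbitrary nonnegative weights, the condition

$$\sup_{T\ge2}G_T(\ell_T)<\infty\tag{3.4}$$

implies that $\hat\theta_T\to\theta^*$ almost surely in every model of $\mathcal M(a,\Phi)$. For regular weights it is also necessary.

**Proof:** See Appendices 1 and 2.

### 3.2 The frontier for the usual weights

We first record some properties of $G_T$. It is nondecreasing and subadditive in $L$. Taking equal coordinates gives the first inequality, and bounding each coordinate gives the second, in

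$$V_T(L)\Phi^{-1}(T/L)\le G_T(L)\le V_T(L)\Phi^{-1}(T).\tag{3.5}$$

The maximum in (3.2) is attained at a nonincreasing vector. With $x_L=0$, summation by parts gives

$$\sum_{h<L}v_T^*(h)x_h=\sum_{m=1}^L(x_{m-1}-x_m)V_T(m).\tag{3.6}$$

Since $\Phi(x/2)\le\Phi(x)/2$, regular weights therefore satisfy

$$G_T(L)\le2C_0G_S(L),\qquad S\le T\le2S.\tag{3.7}$$

For regular weights, (3.3) also has a dyadic form. Fix $\sigma>0$ with $(1-\sigma)(1+\gamma)>1$. For $n=2,4,8,\dots$, let $L(n)$ be the smaller of $\lceil n^{1-\sigma}\rceil$ and $\max_{n/2<S\le n}L_S$. As $a(L)/L$ is decreasing and $O(L^{-1-\gamma})$, (3.3) and two applications of (3.7) yield

$$\sum_{n\text{ dyadic}}\frac{n\,a(L(n))}{L(n)}<\infty,\qquad\sup_n\max_{n<T\le2n}G_T(L(n))<\infty.\tag{3.8}$$

The terms of this series are bounded. Hence $L(n)$ is at least a constant multiple of $n^{1/(1+\gamma)}$ for a polynomial rate, and of $\ell_n$ for an exponential rate.

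**Corollary 1:** Almost sure convergence holds throughout $\mathcal M(a,\Phi)$ if and only if the condition in the table is met. In the second row, $p=1/(1-c)$ and $\Phi(x)=x^p\varphi(x)$ for large $x$, where $\varphi$ is positive and nondecreasing, with $\varphi(x^2)=O(\varphi(x))$.

| Weights | Exponential rate | Polynomial rate |
|---|---|---|
| Rolling or geometric | $\ell_T\,\Phi^{-1}(T/\ell_T)=O(H_T)$ | for $\Phi(x)=x^p$: $\ \sum_T(T/H_T^p)^{(1+\gamma)/(p-1)}<\infty$ |
| Hyperbolic, $0<c<1$ | $(\log\log x)^{p-1}=O(\varphi(x))$ | $(\log x)^{p-1}=O(\varphi(x))$ |
| Hyperbolic, $c=1$ | $x\log x=O(\log\Phi(x))$ | never |

**Proof:** i) For a rolling window, Jensen's inequality gives $G_T(L)=(m/H_T)\Phi^{-1}(T/m)$ with $m=\min(L,H_T)$. By (3.6), the same holds up to constants for geometric weights. Both (3.4) and the first entry force $H_T>\ell_T$ eventually, and they then coincide.

Now take $\Phi(x)=x^p$ and a polynomial rate. If the series in the table converges, then $L_T=\lceil(H_T^p/T)^{1/(p-1)}\rceil$ satisfies (3.3). Conversely, assume (3.3). At dates where $L_T<H_T$, the bound on $G_T$ makes the term of the series $O(L_T^{-1-\gamma})$. At the other dates it gives $T=O(H_T)$, and the term is $O(T^{-1-\gamma})$.

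ii) For $0<c<1$ we have $v_T(h)\asymp T^{-1/p}(h+1)^{-c}$. We claim that, uniformly in $2\le L\le\lceil T^{1-\sigma}\rceil$,

$$G_T(L)^p\asymp(\log L)^{p-1}/\varphi(T).\tag{3.9}$$

The coordinates $x_h\le T^{\sigma/(2p)}$ contribute $O(T^{-\sigma/(2p)})$ to (3.2). This is negligible, since $\varphi$ grows at most like a power of the logarithm. The other coordinates satisfy $\sum x_h^p=O(T/\varphi(T))$, and Hölder's inequality with exponents $p$ and $1/c$ gives the upper bound. For the lower bound, take $x_h^p$ equal to a small multiple of $T/[(h+1)\varphi(T)\log L]$.

The exponential entry follows from (3.4) and (3.9). For the polynomial entry, use $L_T=\lceil T^{1-\sigma}\rceil$ for sufficiency and (3.8) for necessity.

iii) For $c=1$ we have $V_T(L)\asymp\log L/\log T$ when $2\le L\le T$. By (3.5), and since $T/\ell_T\ge\sqrt T$ eventually, (3.4) is equivalent to $\Phi^{-1}(T)=O(\log T/\log\log T)$. This is the stated condition. For a polynomial rate, $V_{2n}(L(n))$ stays away from zero while $\Phi^{-1}(2n/L(n))\to\infty$. Then (3.5) contradicts (3.8). QED

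**Remark 1:** For $c=1/2$, second moments suffice when the data are i.i.d. Under geometric mixing, as in GJ, they do not. The exact requirement is $E[D_0^2\log\log(e^e+D_0)]<\infty$. For $c=1$, exponential moments of all orders suffice in the i.i.d. case [Chow, Lai (1973)], and again they do not under geometric mixing.

**Remark 2:** For $H_T\asymp T^\beta$, the polynomial entry in the first row reads $\beta>(p+\gamma)/[p(1+\gamma)]$. The same exponent arises in the strong laws of Rio (1995) for unweighted sums. The corollary gives the exact series test for every nondecreasing window length.

### 3.3 Asymptotic normality

Assumptions A.2 and A.3 are not used in this subsection. Let $\dot g_t$ be the score at $\theta^*$.

**Assumption A.4: Smoothness and martingale approximation.** The point $\theta^*$ is interior to $\Theta$. In a neighbourhood of it, $g_t$ is twice continuously differentiable and its Hessian has an integrable envelope. The matrix $J=-E\nabla^2g_0(\theta^*)$ is invertible. There is a square integrable martingale difference sequence $(d_t)$, jointly stationary and ergodic with the data, such that

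$$E\Big\|\sum_{t=1}^m(\dot g_t-d_t)\Big\|^2\ \text{ is finite and }o(m).\tag{3.10}$$

We put $\Omega=Ed_0d_0'$. Condition (3.10) holds under geometric mixing when the score has a moment of order greater than two [Gordin (1969)]. It also holds for many processes that are not strongly mixing [see Maxwell, Woodroofe (2000)].

**Proposition 3:** Assume A.1, and let $w_T(h)$ be nonincreasing in $h$.

i) If $w_T(0)/W_T\to0$, then $\hat\theta_T\to\theta^*$ in probability.

ii) If A.4 holds and $w_T(0)^2/W_T^{(2)}\to0$, then

$$\frac{W_T}{\sqrt{W_T^{(2)}}}(\hat\theta_T-\theta^*)\Rightarrow N(0,J^{-1}\Omega J^{-1}).$$

iii) If A.4 holds and the weights are fixed, with $\sum w(h)=\infty$ and $\sum w(h)^2<\infty$, then

$$W_T(\hat\theta_T-\theta^*)\Rightarrow J^{-1}\sum_{h\ge0}w(h)\dot g_{-h},$$

where the series converges in $L^2$.

iv) The conditions on the weights in i) and ii) are necessary for their conclusions, already in an i.i.d. Bernoulli model with constant parameter.

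**Proof:** See Appendix 3.

Part i) is a form of the classical mean ergodic theorem, and its condition is equivalent to that of GJ. For weights that are not monotone, central limit theorems are known under mixing or projective conditions [Peligrad, Utev (1997), (2006)]. The latter paper points out that an approximation of the partial sums alone is not enough for general coefficients. Part ii) shows that it is enough for monotone ones.

**Remark 3:** Hyperbolic weights with $1/2<c\le1$ fall under iii). The estimator is then consistent, but in general not asymptotically normal. Proposition 3 of GJ thus needs the additional condition in ii).

## 4 An Illustration

Consider the stochastic SIS model of GJ in a population of size $N\ge2$. Given $y_{t-1}=y$, the count $y_t$ of infected individuals has the distribution

$$\mathcal B(N-y,\ \theta_{1t}\,y/N)*\mathcal B(y,\ \theta_{2t}),$$

which we condition on being positive in order to exclude extinction. Here $\theta_{1t}$ is the contagion rate and $1-\theta_{2t}$ the recovery rate. The process $(\theta_t)$ is exogenous and stationary, with values in a compact rectangle $\Theta\subset(0,1)^2$. The estimator uses the Poisson pseudo-likelihood

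$$g_t(\theta)=y_t\log(z_{t-1}'\theta)-z_{t-1}'\theta,\qquad z_t=\big((N-y_t)y_t/N,\ y_t\big)'.$$

**Proposition 4:** Consider the stationary version of this model.

i) If $(\theta_t)$ is geometrically mixing, the TLML estimator converges almost surely for hyperbolic weights with $c\le1$. It also does so in Examples 1 and 2 when $H_T\ge(\log T)^{1+\varepsilon}$ eventually, for some $\varepsilon>0$.

ii) If $(\theta_t)$ has mixing coefficients $O(k^{-\gamma})$, the same holds for $c<1$, and for $H_T\ge T^\beta$ with $\beta>1/(1+\gamma)$.

**Proof:** All transition probabilities on $\{1,\dots,N\}$ exceed some $p_0>0$. Generate the chain from i.i.d. uniform variables $U_t$, independent of $(\theta_t)$, in such a way that $U_t\le p_0$ forces $y_t=1$. Running the chain from the last such date defines the stationary version. It also shows that

$$\alpha(k)\le\alpha_\theta(\lceil k/2\rceil)+2(1-p_0)^{k/2},$$

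where $\alpha_\theta$ is the mixing coefficient of $(\theta_t)$. The expected criterion is strictly concave, because the values of $z_t$ at $y_t=1$ and $y_t=N$ are linearly independent. Finally $D_t$ is bounded, so A.3 holds for every $\Phi$. Apply Corollary 1 with $\Phi(x)=\exp(x^p)-1$ in i) and $\Phi(x)=x^p$ in ii), for $p$ large. For hyperbolic weights with $c<1$, use the function $\Phi$ of the second row. QED

## 5 Concluding Remarks

With monotone weights, convergence in probability and asymptotic normality of the TLML estimator are governed by the share of the first weight in $W_T$ and in $W_T^{(2)}$. Convergence along the observed trajectory depends jointly on the weights, the tails and the persistence, and (3.3) describes this dependence exactly.

The necessity of (3.3) refers to the class $\mathcal M(a,\Phi)$, and a particular model may behave better than the worst member of its class. We have not characterized rates slower than every polynomial, or moment functions outside (3.1). For weights that are not regular, we have proved sufficiency only, under exponential rates.

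## Appendix 1: Sufficiency

In Lemmas 1 and 2, $\Phi$ is any moment function. The sequence $(X_t)$ is stationary and nonnegative, has mixing coefficients at most $Aa(k)$, and satisfies $E\Phi(X_0)\le B$. The numbers $b_t\in[0,1]$ are deterministic. The letter $I$ denotes an interval of integers, and $b(I)=\sum_{t\in I}b_t$.

### a) A Laplace transform bound

We raise the truncation level and the block length together. Truncation at several scales is also used by Merlevède, Peligrad, Rio (2011), and the factorization step is as in their 2009 paper. Here (3.1) lets the growth of the truncation level absorb the loss in Hölder's inequality.

**Lemma 1:** For every $\varepsilon>0$ there are $\eta,x_*>0$, depending only on $\varepsilon,\Phi,a,A,B$, with the following property. Let $M\ge x_*$, and let the integer $L$ satisfy $s:=\log\Phi(M)\le\psi(L)$. Then, for $\lambda=\eta s/(LM)$ and $|I|\le L$,

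$$\log E\exp\Big(\lambda\sum_{t\in I}b_t(X_t\wedge M)\Big)\le\lambda(EX_0+\varepsilon)\,b(I).$$

**Proof:** Choose $x_*$ such that (3.1) holds on $[x_*,\infty)$, $\log\Phi(x_*)\ge\psi(1)$, and

$$(KA+4B)\sum_{j\ge0}(4^jx_*)^{-\delta/2}\le\varepsilon/2.$$

Next choose $\eta>0$ such that

$$(1+\delta)(1-4\eta K)\ge1+\delta/2,\qquad\big(\Phi(4x_*)^{2\eta}-1\big)\Phi^{-1}(B)\le\varepsilon/2.$$

Write $M=4^{j^*}M_0$ with $M_0\in[x_*,4x_*)$, and put $\tau=s/L$. For $0\le j\le j^*$ define

$$M_j=4^jM_0,\qquad s_j=\log\Phi(M_j),\qquad m_j=\lceil s_j/\tau\rceil,\qquad\lambda_j=\eta\tau/M_j.$$

Then $m_{j^*}=L$ and $\lambda_{j^*}=\lambda$. For $k\le L$ we have $\tau\le\psi(L)/L\le\psi(k)/k$. In particular $\tau\le\psi(1)\le s_j$. Together with (3.1), this gives

$$s_j\le\tau m_j\le2s_j,\qquad s_{j+1}\le Ks_j,\qquad m_{j+1}\le Km_j,\qquad a(m_j)\le e^{-s_j}.\tag{a.1}$$

Let $S_j(I)=\sum_{t\in I}b_t(X_t\wedge M_j)$. We prove by induction that

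$$\log Ee^{\lambda_jS_j(I)}\le\lambda_j\mu_jb(I)\quad\text{whenever }|I|\le m_j,\tag{a.2}$$

where $\mu_0=e^{2\eta s_0}EX_0$ and $\mu_{j+1}=\mu_j+(KA+4B)M_j^{-\delta/2}$. Since $EX_0\le\Phi^{-1}(B)$, every $\mu_j$ is at most $EX_0+\varepsilon$, so this proves the lemma.

From $e^x\le1+xe^x$ we get

$$\log Ee^Y\le e^yEY\quad\text{if }0\le Y\le y.\tag{a.3}$$

As $\lambda_0S_0(I)\le\eta\tau m_0\le2\eta s_0$, this gives (a.2) for $j=0$.

Assume (a.2) at level $j$, and let $|I|\le m_{j+1}$. Cut $I$ into at most $K$ consecutive blocks of length $m_j$, the last one possibly shorter. Let $I^o$ and $I^e$ be the unions of the odd and of the even blocks, and let $\Delta=S_{j+1}(I)-S_j(I)$. Since $\lambda_j=4\lambda_{j+1}$, Hölder's inequality gives

$$\log Ee^{\lambda_{j+1}S_{j+1}(I)}\le\tfrac14\log Ee^{\lambda_jS_j(I^o)}+\tfrac14\log Ee^{\lambda_jS_j(I^e)}+\tfrac12\log Ee^{2\lambda_{j+1}\Delta}.\tag{a.4}$$

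For the odd blocks $I_i$, put $F_i=e^{\lambda_jS_j(I_i)}\in[1,e^{\eta\tau b(I_i)}]$. The covariance of two bounded variables is at most their mixing coefficient times the product of the lengths of their ranges [Ibragimov (1962)]. Detaching the factors one at a time and using (a.1), we obtain

$$E\prod_iF_i-\prod_iEF_i\le KAe^{-s_j}\big(e^{\eta\tau b(I^o)}-1\big)\le KA\,\lambda_jb(I^o)\,M_je^{-(1-2\eta K)s_j}.$$

By the choice of $\eta$, $M_je^{-(1-4\eta K)s_j}\le M_j^{-\delta/2}$. Since $\prod_iEF_i\ge1$, the induction hypothesis yields

$$\log Ee^{\lambda_jS_j(I^o)}\le\lambda_jb(I^o)\big(\mu_j+KAM_j^{-\delta/2}\big).$$

The same bound holds for $I^e$. Finally, $0\le2\lambda_{j+1}\Delta\le2\eta\tau m_{j+1}\le4\eta Ks_j$, and

$$E\Delta\le b(I)M_{j+1}P(X_0>M_j)\le4B\,b(I)M_je^{-s_j}.$$

By (a.3), the last term of (a.4) is at most $4B\lambda_{j+1}b(I)M_j^{-\delta/2}$. Adding the three terms gives (a.2) at level $j+1$. QED

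### b) A maximal inequality

**Lemma 2:** Let $\varepsilon,q>0$. There is $C\ge1$, depending only on $\varepsilon,q,\Phi,a,A,B$, such that for all integers $n\ge L$ with $M:=\Phi^{-1}(n/L)\ge x_*$,

$$P\Big(\max_{I\subset[1,n]}\sum_{t\in I}b_t(X_t\wedge M-EX_0-\varepsilon)>CLM\Big)\le C\Big[\frac{n\,a(L)}L+\Big(\frac Ln\Big)^q\Big].$$

**Proof:** We may assume $na(L)\le L$. Then $s=\log(n/L)\le\psi(L)$, and Lemma 1 applies. Cut $[1,n]$ into $N\le2n/L$ blocks $I_i$ of length $L$, the last one possibly shorter. Put $Y_i=\sum_{t\in I_i}b_t(X_t\wedge M)\in[0,LM]$.

We use Rio's coupling lemma [Rio (2017), Lemma 5.2]. Let $Y$ take values in $[0,y]$, let $\mathcal F$ be a $\sigma$-field, and let $U$ be uniform and independent of $\mathcal F\vee\sigma(Y)$. Then there is a copy $Y^*$ of $Y$, measurable with respect to $\mathcal F\vee\sigma(Y,U)$ and independent of $\mathcal F$, with $E|Y-Y^*|\le2y\,\alpha(\mathcal F,\sigma(Y))$.

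Apply it successively along the odd blocks, and then along the even blocks. This gives copies $Y_i^*$, independent within each parity, with $E|Y_i-Y_i^*|\le2LMAa(L)$. Hence

$$P\Big(\sum_i|Y_i-Y_i^*|>LM\Big)\le4A\,n\,a(L)/L.$$

Let $x=(q+2)LM/\eta$. By Lemma 1 and Markov's inequality, a sum of terms $Y_i^*-(EX_0+\varepsilon)b(I_i)$ over successive indices of one parity exceeds $x$ with probability at most $e^{-\lambda x}=(L/n)^{q+2}$. There are at most $N^2$ such sums.

Every interval consists of successive blocks and at most two incomplete pieces, each contributing at most $LM$. Outside the exceptional events above, the maximum is therefore at most $2x+3LM$. QED

### c) The weighted strong law

Write $\mathcal A_Tf=\sum_hv_T(h)f_{T-h}$. Since $\psi(k)\le\psi(k-1)+\psi(1)$, there is a constant $A$ such that every sequence $f_t=f(y_{t-1},y_t)$ has mixing coefficients at most $Aa(k)$.

To each $T$ we attach two integers $n_T$ and $L$.

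- Under (3.3), for $n$ dyadic and $n<T\le2n$, take $n_T=4n$ and $L=L(n)$ as in (3.8).
- Under (3.4), take $n_T=2T$ and $L=\lceil(3\kappa^{-1}\log T)^{1/\nu}\rceil$.

In both cases $2T\le n_T\le4T$, $n_T/L\to\infty$, and $G_T(L)\le\bar G$ for some constant $\bar G$. In the second case this uses subadditivity. By (3.5) and the concavity of $\Phi^{-1}$,

$$\Phi^{-1}(n_T/L)\,V_T(L)\le4\bar G.\tag{a.5}$$

*Step 1: truncated variables.* Let $\Psi$ be any moment function and $\varepsilon>0$. Let $X_t\ge0$ be a function of $(y_{t-1},y_t)$ with $E\Psi(X_0)\le B$, and put $M=\Psi^{-1}(n_T/L)$. We show that almost surely, for all large $T$,

$$\mathcal A_T(X\wedge M)\le EX_0+\varepsilon+CMV_T(L),\tag{a.6}$$

where $C$ depends on $X$ only through $B$.

Under (3.3), apply Lemma 2 once for each dyadic $n$, with $b_t=1$ and $q=1$. The probabilities are summable by (3.8). By the Borel–Cantelli lemma, and since each summand is at most $M$, we have for all large $T$ and all $m\le T$

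$$\sum_{h<m}(X_{T-h}\wedge M-EX_0-\varepsilon)\le CM\min(m,L).$$

Multiplying by $v_T(m-1)-v_T(m)\ge0$ and summing over $m$ gives (a.6).

Under (3.4), the $L$ largest weights contribute at most $MV_T(L)$. Each remaining weight is at most $V_T(L)/L$. For each $T$, apply Lemma 2 with $q=2$, with $b_{T-h}=Lv_T(h)/V_T(L)$ for the remaining weights, and with $b_t=0$ otherwise. The probabilities are $O(T^{-2}+L^2T^{-2})$, hence summable, and (a.6) follows.

*Step 2: bounded variables.* Let $0\le X_t\le1$. Apply (a.6) with $\Psi(x)=\Phi(x^2)$, which is a moment function. Then $M=[\Phi^{-1}(n_T/L)]^{1/2}\to\infty$, and $MV_T(L)\le4\bar G/M\to0$ by (a.5). Thus $\limsup\mathcal A_TX\le EX_0$. The same argument applies to $1-X_t$. By linearity, $\mathcal A_Tf\to Ef_0$ almost surely for every bounded $f$.

*Step 3: unbounded variables.* Let $X_t\ge0$ with $E\Phi(X_0)\le1$, and put $M=\Phi^{-1}(n_T/L)$. By the ergodic theorem, $\sum_{t\le T}\Phi(X_t)\le2T\le n_T$ for all large $T$. At most $L$ of the values $X_1,\dots,X_T$ can then exceed $M$. Their halves satisfy the constraint in (3.2), so these values contribute at most $2\bar G$ to $\mathcal A_TX$. Combining this with (a.5) and (a.6), for $\Psi=\Phi$ and $\varepsilon=B=1$, we get

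$$\limsup_T\mathcal A_TX\le C_*\quad\text{a.s.},\tag{a.7}$$

where the constant $C_*$ does not depend on $X$.

Now let $f_t=f(y_{t-1},y_t)$ satisfy $|f_t|\le D_t$, and let $\lambda>0$. By A.3, there is $u$ such that $X_t=\lambda|f_t|\mathbf 1\{|f_t|>u\}$ satisfies $E\Phi(X_0)\le1$. Apply Step 2 to $f_t\mathbf 1\{|f_t|\le u\}$ and (a.7) to $X_t$. This gives

$$\limsup_T|\mathcal A_Tf-Ef_0|\le\big(C_*+\Phi^{-1}(1)\big)/\lambda.$$

Letting $\lambda\to\infty$ shows that $\mathcal A_Tf\to Ef_0$ almost surely.

### d) Consistency

We conclude as in Wald (1949). Let $\mathcal U$ be an open neighbourhood of $\theta^*$. By A.1 and dominated convergence, $\Theta\setminus\mathcal U$ is covered by finitely many balls $\mathcal O$ of $\Theta$ for which $f_t=\sup_{\theta\in\mathcal O}[g_t(\theta)-g_t(\theta^*)]$ has negative mean. By c), almost surely all the corresponding averages $\mathcal A_Tf$ are negative for large $T$. Then $\hat\theta_T\in\mathcal U$. This proves sufficiency in Propositions 1 and 2. QED

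## Appendix 2: Necessity

Let the weights be regular, and suppose that no sequence satisfies (3.3). Rare long clusters are a standard source of counterexamples under mixing [see e.g. Berbee (1987), Rio (1995)]. Ours have the shape of the maximizers in (3.2). Throughout, $n\ge2$ is a power of two.

### a) Choice of the clusters

Fix an integer $r\ge1$. Let $k_n$ be the smallest $k\in\{1,2,4,\dots,n\}$ with $G_n(k)>4^r$, when there is one. We claim that, summing over the $n$ for which $k_n$ exists,

$$\sum_n n\,a(k_n)/k_n=\infty.\tag{a.8}$$

Suppose not. For $n\le T<2n$, put $L_T=k_n$ if it exists, and $L_T=n$ otherwise. Then $\sum_Ta(L_T)/L_T<\infty$, because $\sum_na(n)<\infty$. Convergence of the series in (a.8) also forces $k_n\ge2$ for large $n$, so that $G_n(k_n)\le2G_n(k_n/2)\le2\cdot4^r$. When $k_n$ does not exist, $G_n(n)\le4^r$. By (3.7), the sequence $L_T$ satisfies (3.3), a contradiction.

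For $r=1,2,\dots$ in turn, choose a finite set of values of $n$, all larger than those chosen before, over which the sum in (a.8) is at least $2^{r+1}$. Among those with the same $k_n$, keep only the largest $n$. Call the resulting set $\mathcal N_r$. Since the $n$ are powers of two, the remaining sum $\Sigma_r$ is at least $2^r$. For $n\in\mathcal N_r$, put $q_n=a(k_n)/(k_n\Sigma_r)$. Then

$$\sum_{n\in\mathcal N_r}nq_n=1,\qquad k_nq_n\le2^{-r}a(k_n).\tag{a.9}$$

Within $\mathcal N_r$, the $k_n$ are distinct powers of two. As $k^\gamma a(k)$ is nonincreasing, for every $k\ge1$,

$$\sum_r\ \sum_{n\in\mathcal N_r:\,k_n\ge k}k_nq_n\le\sum_{j:\,2^j\ge k}a(2^j)\le\frac{a(k)}{1-2^{-\gamma}}.\tag{a.10}$$

Let $(x_h^{(n)})_{h<k_n}$ be a nonincreasing maximizer in the definition of $G_n(k_n)$.

### b) The regressor

Let $\xi_{n,t}$, for $n\in\bigcup_r\mathcal N_r$ and $t\in\mathbb Z$, be independent Bernoulli variables with means $q_n$. Define

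$$Z_t=(\xi_{n,t+h})_{n,\ 0\le h<k_n},\qquad X_t=\max_r\ \max_{n\in\mathcal N_r}\ \max_{0\le h<k_n}2^{-r}x_h^{(n)}\xi_{n,t+h}.$$

By (a.10) with $k=1$, $Z_t$ has finitely many nonzero coordinates almost surely. It is therefore a stationary Markov chain on a countable set, and $X_t$ is a function of $Z_t$.

*Mixing.* The sequences $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ share only the variables $\xi_{n,t}$ with $k\le t<k_n$. Replacing these by zero in the second sequence makes it independent of the first. By (a.10), this alters it with probability $O(a(k))$. Hence the mixing coefficients of $Z$ are $O(a(k))$.

*Moments.* For $\lambda>0$,

$$E\Phi(\lambda X_0)\le\sum_r\sum_{n\in\mathcal N_r}q_n\sum_{h<k_n}\Phi\big(\lambda2^{-r}x_h^{(n)}\big).$$

Each term in $r$ is finite. Once $2^r\ge\lambda$, it is at most $\lambda2^{-r}$, by convexity and (a.9). So the sum is finite.

*Excursions.* Consider the event that $\xi_{n,S}=1$ for some $n\in\mathcal N_r$ and some $S\in(n/2,n]$. By (a.9), it has probability at least $1-e^{-1/2}$. These events are independent across $r$, so infinitely many of them occur. On the $r$-th event, (3.6) and (2.2) give

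$$\mathcal A_SX\ge2^{-r}\sum_{h<k_n}v_S(h)x_h^{(n)}\ge2^{-r}G_n(k_n)/C_0\ge2^r/C_0.$$

Thus $\limsup_T\mathcal A_TX=\infty$ almost surely.

### c) The model

Let $\Theta=[-1,1]$, $R_t=1+X_t$, and $y_t=(Z_t,\zeta_t)$ with $\zeta_t\in\{-1,1\}$. With $\pi$ the transition matrix of $Z$, set

$$l(y_t|y_{t-1};\theta)=\pi(Z_t|Z_{t-1})\,\frac{\exp(\theta R_t\zeta_t)}{2\cosh(\theta R_t)}.$$

Let the $\theta_t$ be i.i.d. and independent of $Z$, equal to $1$ with probability $1/3$ and to $-1$ otherwise. The pair $(y_t,\theta_t)$ is a function of $Z_t$ and of an independent i.i.d. noise, so A.2 holds. Since $D_t\le4R_t$, A.3 holds.

Given $Z$, we have $P(\zeta_t=1|Z)\ge1/3$ and $E(\zeta_t|Z)=-\frac13\tanh R_t$. The expected criterion is strictly concave, with derivative $-\frac13E(R_0\tanh R_0)<0$ at zero. Hence A.1 holds, with $\theta^*=-2\vartheta$ for some $\vartheta>0$.

Since $R(1-\tanh\vartheta R)\le2Re^{-2\vartheta R}\le1/\vartheta$, the score at $-\vartheta$ satisfies

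$$g_t'(-\vartheta)=R_t(\zeta_t+\tanh\vartheta R_t)\ge R_t\mathbf 1\{\zeta_t=1\}-1/\vartheta.$$

Given $Z$, the average $\mathcal A_T(R\mathbf 1\{\zeta=1\})$ lies in $[0,\mathcal A_TR]$ and has mean at least $\mathcal A_TR/3$. It is therefore at least $\mathcal A_TR/6$ with conditional probability at least $1/6$.

By b), almost surely there are infinitely many dates, determined by $Z$, at which $\mathcal A_TR>6/\vartheta$. At each of them, with conditional probability at least $1/6$, the concave criterion has positive derivative at $-\vartheta$, so that $\hat\theta_T>-\vartheta$. Fatou's lemma, applied conditionally on $Z$, gives

$$P\big(\hat\theta_T-\theta^*>\vartheta\text{ infinitely often}\big)\ge1/6.$$

This proves necessity in Proposition 1.

For an exponential rate, (3.3) implies (3.8) with $L(n)$ at least a constant multiple of $\ell_n$. Subadditivity then gives (3.4), which proves necessity in Proposition 2. QED

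## Appendix 3: Limit Distributions

### a) Convergence in probability

Let $\pi_m=m[v_T(m-1)-v_T(m)]$ for $m\ge1$. These numbers are nonnegative and sum to one, and

$$\mathcal A_Tf=\sum_m\pi_m\,\frac1m\sum_{h<m}f_{T-h},\qquad\sum_{m\le m_0}\pi_m\le m_0v_T(0).$$

If $v_T(0)\to0$, stationarity and the $L^1$ ergodic theorem give $\mathcal A_Tf\to Ef_0$ in $L^1$ for every integrable $f$. Part i) follows as in Appendix 1 d).

Under A.4, apply the same law to the Hessian at $\theta^*$ and to its oscillation over small balls around $\theta^*$. Expanding the first-order conditions then gives

$$\hat\theta_T-\theta^*=\big(J^{-1}+o_P(1)\big)\mathcal A_T\dot g\tag{a.11}$$

with probability tending to one. This applies in ii), since $v_T(0)\le w_T(0)^2/W_T^{(2)}$, and also in iii).

### b) A variance bound

Let $(e_t)$ be a scalar stationary sequence with $\sigma_m^2=E(e_1+\dots+e_m)^2=O(m)$ and spectral measure $F$. Let $w\ge0$ be nonincreasing with finite support, and put $W(m)=\sum_{h<m}w(h)$.

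For $|\omega|\le\pi/m$ we have $|\sum_{h<m}e^{ih\omega}|\ge2m/\pi$. Thus $F(|\omega|\le\pi/m)\le\pi^2\sigma_m^2/(4m^2)$, and in particular $F(\{0\})=0$. For $\pi/(2m)<|\omega|\le\pi$, summation by parts gives

$$\Big|\sum_hw(h)e^{ih\omega}\Big|\le W(m)+\frac{w(m)}{|\sin(\omega/2)|}\le3W(m).$$

Integrating over the bands $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$, we get

$$E\Big(\sum_hw(h)e_{-h}\Big)^2\le\frac{9\pi^2}4\sum_{j\ge0}\frac{\sigma_{2^j}^2}{2^j}\,\frac{W(2^j)^2}{2^j}.\tag{a.12}$$

Since $W(m)/m$ is nonincreasing, Hardy's inequality gives

$$\sum_{j\ge0}2^{-j}W(2^j)^2\le2\sum_{m\ge1}\big(W(m)/m\big)^2\le8\sum_hw(h)^2.\tag{a.13}$$

### c) Proof of ii) and iii)

Apply (a.12) to $w_T$ and to a coordinate of $\dot g_t-d_t$. For each fixed $j$, the corresponding term is $O(w_T(0)^2)=o(W_T^{(2)})$. By (3.10) and (a.13), the terms with large $j$ add up to an arbitrarily small multiple of $W_T^{(2)}$. Hence $\dot g_t$ can be replaced by $d_t$ in ii).

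The martingale $\sum_hw_T(h)d_{T-h}/\sqrt{W_T^{(2)}}$ satisfies the Lindeberg condition, by stationarity and because its largest coefficient tends to zero. Its conditional variance tends to $\Omega$, by a) applied to the weights $w_T(h)^2$. The martingale central limit theorem [Hall, Heyde (1980), Corollary 3.1] and (a.11) give ii).

For iii), apply (a.12) and (a.13) to the coordinates of $\dot g_t$ and to the nonincreasing weights $w(m),\dots,w(m')$. This gives

$$E\Big\|\sum_{h=m}^{m'}w(h)\dot g_{-h}\Big\|^2\le C\sum_{h\ge m}w(h)^2,$$

so the series converges in $L^2$. By stationarity, $W_T\mathcal A_T\dot g$ is distributed as the sum of its first $T$ terms. The result follows from (a.11).

### d) Proof of iv)

Take $y_t\in\{-1,1\}$, $l(y_t;\theta)=e^{\theta y_t}/(2\cosh\theta)$, $\Theta=[-1,1]$ and $\theta_t=0$. Then $J=\Omega=1$, and $\hat\theta_T$ is the projection of $\operatorname{artanh}(\mathcal A_Ty)$ on $\Theta$.

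If $\hat\theta_T\to0$ in probability, so does the bounded variable $\mathcal A_Ty$. Its variance $\sum_hv_T(h)^2$ then tends to zero, and so does $v_T(0)$.

Suppose the conclusion of ii) holds. Since $|\hat\theta_T|\le1$, we must have $\sum_hv_T(h)^2\to0$, and the standardized $\mathcal A_Ty$ is asymptotically $N(0,1)$. It is uniformly sub-Gaussian, so its fourth moment

$$3-2\sum_hw_T(h)^4\big/\big(W_T^{(2)}\big)^2$$

tends to $3$. Hence $w_T(0)^2/W_T^{(2)}\to0$. QED
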